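# Recognizing Infinitary Anti-Unification Problems over Absorption Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modulo the absorption axioms $f(x,\varepsilon_f)\approx f(\varepsilon_f,x)\approx\varepsilon_f$, some terms have infinitely many least general generalizations. We ask which ones do. We answer this for ground input terms over any fixed pure absorption theory with free function symbols. For two terms, we give an explicit criterion that can be checked in linear time. For three terms, the question is $\Sigma_2^p$-complete as soon as the theory has two absorption symbols. With one absorption symbol, it is polynomial for each fixed number of terms, and NP-complete when that number is part of the input.

## 1 Introduction

Anti-unification looks for the most specific patterns of which several given expressions are instances. It goes back to Plotkin [10] and Reynolds [11], and is used in inductive learning, clone detection and program repair; see the survey [7].

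In the syntactic case there is one least general generalization (lgg), up to renaming. Modulo equations, a problem is *unitary*, *finitary* or *infinitary* according to whether its minimal complete set of generalizations (mcsg) has one element, finitely many but at least two, or infinitely many. It is *nullary* if no such set exists [7, Def. 5]. The type of a theory is the worst type of its problems.

This worst case is known for many theories. Associativity and commutativity are finitary [1], idempotence is infinitary [5], and theories with two unital symbols are nullary [6]. Burghardt [4] represents complete, not necessarily minimal, sets by tree grammars. The work closest to ours is that of Ayala-Rincón, Cerna, González Barragán and Kutsia [2], who introduced anti-unification over pure absorption theories and identified its type as infinitary. Later work adds associativity and commutativity [8] and studies combinations of regular collapse-free theories [3].

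This paper asks about individual problems: *given the terms, can one tell whether their mcsg modulo absorption is infinite?* This determines whether the solutions can be listed at all. We know of no earlier criterion or complexity bound. Running the procedure of [2] does not settle the question, since it can return finitely many terms on an infinitary problem (Example 2).

For $m$ ground terms and a fixed theory with $k$ absorption symbols, the complexity of deciding whether the problem is infinitary is as follows.

| | $m=2$ | fixed $m\ge3$ | $m$ part of the input |
|---|---|---|---|
| $k=1$ | linear time | in P | NP-complete |
| $k\ge2$ | linear time | $\Sigma_2^p$-complete | $\Sigma_2^p$-complete |

Thus the customary restriction to two input terms hides a large jump in complexity.

We prove (i) a certificate theorem for infinitary problems (Section 3), (ii) an explicit determination of the type of every ground two-term problem (Section 4), (iii) the remaining upper bounds (Section 5), and (iv) the lower bounds (Section 6).

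## 2 Preliminaries

Fix $k\ge1$ binary *absorption symbols*, denoted by $e,f,g,h$. Each such $f$ has its own *absorption constant* $\varepsilon_f$ and the axioms $f(x,\varepsilon_f)\approx\varepsilon_f\approx f(\varepsilon_f,x)$. All other symbols are *free*, and we have infinitely many of each arity.

Oriented towards $\varepsilon_f$, the axioms form a convergent rewrite system. Terms and values of substitutions are taken in normal form, and we normalize after instantiating.

We write $\mathrm{Pos}(r)$ for the positions of $r$, $r|_p$ for the subterm at $p$, and $r(p)$ for its head. The *$f$-factors* of $u$ are the subterm occurrences whose head is not $f$ and all of whose proper ancestors carry $f$. If the head of $u$ is not $f$, then $u$ is its own only $f$-factor. Let $B_f(u)$ be the set of variables that are $f$-factors of $u$. We abbreviate $f(u_1,f(u_2,\dots,f(u_{l-1},u_l)\dots))$ by $f[u_1,\dots,u_l]$.

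**Definition 1 (Generalization).** A *matcher* of $r$ to $t$ is a substitution $\sigma$ with $r\sigma\approx t$. We write $r\preceq t$ if one exists. A *problem* is a tuple $(t_1,\dots,t_m)$ of ground terms, written as trees of total length $n$. A *generalization* is a term $r$ with $r\preceq t_i$ for all $i$. It is an *lgg* if $r\preceq r'$ implies $r'\preceq r$ for every generalization $r'$. An *mcsg* is a set of pairwise incomparable generalizations that contains an instance of every generalization.

**Lemma 1 (Matching).** For arbitrary terms $r,t$, we have $r\sigma\approx t$ iff one of the following holds at each $p\in\mathrm{Pos}(r)\cap\mathrm{Pos}(t)$:

- (M1) $r(p)=t(p)$ is a function symbol;
- (M2) $r|_p$ is a variable $x$, and $x\sigma=t|_p$;
- (M3) $r(p)=f$, $t(p)=\varepsilon_f$, and $x\sigma=\varepsilon_f$ for some $x\in B_f(r|_p)$.

*Proof.* Let $u=f(u_1,u_2)$ be normal. A non-variable $f$-factor of $u$ has neither head $f$ nor head $\varepsilon_f$, so none of its instances equals $\varepsilon_f$. Hence $u\sigma\approx\varepsilon_f$ iff $\sigma$ sends a variable of $B_f(u)$ to $\varepsilon_f$. Otherwise $u\sigma$ is normalized argument by argument, as are instances of terms with a non-absorption head. Induction on $r$ gives the claim. ∎

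We call the conditions on $\sigma$ *constraints*: an *equation* in case (M2) and a *disjunction* in case (M3). At proper prefixes of a common position, (M1) holds.

## 3 Certificates for Infinitary Problems

Fix a problem $(t_1,\dots,t_m)$ and let $U=\bigcup_i\mathrm{Pos}(t_i)$.

**Lemma 2 (Position preservation).** Let $r,r'$ be generalizations with $r\theta\approx r'$, and let $p\in\mathrm{Pos}(r)\cap\mathrm{Pos}(t_i)$. Then $p\in\mathrm{Pos}(r')$ and $r'|_p\approx r|_p\theta$. If $r(p)=t_i(p)$, then also $r'(p)=r(p)$.

*Proof.* The first assertion holds at the root. Suppose it holds at $p$ and $r(p)=t_i(p)$. The head at $p$ could change only from some $f$ to $\varepsilon_f$, which Lemma 1 for $r'$ and $t_i$ excludes. So the head is preserved, and the first assertion passes to the children of $p$. The lemma follows by induction. ∎

A substitution is *elementary* for $r$ if it is $\{x\mapsto y\}$ for distinct variables $x,y$ of $r$, or $\{x\mapsto F(y_1,\dots,y_l)\}$ for a variable $x$ of $r$, any symbol $F$ of arity $l\ge0$, and distinct fresh variables $y_j$.

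**Lemma 3.**

1. If $r\preceq r'\preceq r$, then $r'$ is a renaming of $r$.
2. A generalization $r$ is an lgg iff $r\eta$ is not a generalization for any elementary $\eta$.
3. Every generalization has an instance that is an lgg.

Consequently, the mcsg exists and consists of the lggs up to renaming.

*Proof.* (1) Apply Lemma 1 in both directions. Case (M3) cannot occur, and a variable can face only a variable. So the terms have the same positions and function symbols, and the two matchers are mutually inverse on their variables.

(2) A substitution that does not rename the variables of $r$ injectively factors through an elementary one. Conversely, $r\eta$ has fewer variables than $r$ or is longer than $r$. By (1), it is a strict instance.

(3) Let $N(r)$ be the set of positions at which $r$ carries the same symbol as some $t_i$. By Lemma 2, this subset of $U$ can only grow along $\preceq$. Among the generalizations that are instances of the given one, choose $r$ with $|N(r)|$ largest and, subject to this, with fewest variables.

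Suppose $r\eta$ is a generalization with $\eta$ elementary. It cannot have fewer variables, so $\eta=\{x\mapsto F(y_1,\dots,y_l)\}$ with $l\ge1$. If $x$ occurs in $r$ at $p\in\mathrm{Pos}(t_i)$, then $t_i(p)\ne F$ by maximality. In that case $F$ is an absorption symbol and $t_i|_p=\varepsilon_F$.

Put $c=\varepsilon_F$ if $F$ is an absorption symbol, and let $c$ be any constant otherwise. Compose $\eta$ with matchers of $r\eta$ to obtain matchers of $r$. The only absorption constant they can assign to $x$ is $\varepsilon_F$. Changing the value of $x$ to $c$ in all of them therefore preserves every constraint. So $r\{x\mapsto c\}$ is a generalization with fewer variables, a contradiction. ∎

The existence of the mcsg for two terms is stated in [2]. We have proved it independently because the argument there uses the completeness of the procedure.

**Definition 2 (Certificate).** A position $q\in U$ is *open for $f$* if $t_i|_q=\varepsilon_f$ whenever $q\in\mathrm{Pos}(t_i)$. A *certificate* is a pair $(r,q)$ such that:

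- $r$ is a generalization, $r(q)=f$, and $q$ is open for $f$;
- for each $x\in B_f(r|_q)$ there is an $i$ such that no matcher of $r$ to $t_i$ sends $x$ to $\varepsilon_f$.

**Theorem 1 (Certificates).** The following are equivalent.

1. The problem is infinitary.
2. Some lgg has a position outside $U$.
3. There is a certificate $(r,q)$ in which $r$ is an lgg.
4. There is a certificate.

*Proof.* (1⇒2) By Lemma 1, only finitely many generalizations, up to renaming, have all their positions in $U$.

(2⇒3) Let $q$ be the longest prefix in $U$ of such a position of an lgg $r$. For every $t_i$ containing $q$, case (M3) must hold there. So $q$ is open for $f=r(q)$. By Lemma 3(2), $r\{x\mapsto\varepsilon_f\}$ is not a generalization for any variable $x$ of $r$. This gives the second condition of Definition 2.

(3⇒4) is trivial.

(4⇒1) Let $(r,q)$ be a certificate, and take an lgg $r'\approx r\theta$. No $x\in B_f(r|_q)$ has $x\theta=\varepsilon_f$, since composing $\theta$ with matchers of $r'$ would then contradict Definition 2. By Lemma 2, $u=r'|_q$ has head $f$.

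Obtain $r''$ by replacing this occurrence of $u$ by $f(u,u)$. The terms $r'$ and $r''$ have the same variables. At positions in $U$ they have the same symbols and the same sets $B_g$, so they have the same matchers to each $t_i$. By Lemma 3(2), $r''$ is an lgg. Repeating the replacement gives arbitrarily long lggs. ∎

## 4 The Type of a Two-Term Problem

Let the problem be $(s,t)$. Matchers and constraints for $s$ are called *left*, and those for $t$ are called *right*.

**Definition 3 (Clashes and gates).** A common position of $s,t$ is *aligned* if they carry the same symbols at all its proper prefixes. An aligned position $p$ is

- a *double zero of $f$* if $s|_p=t|_p=\varepsilon_f$;
- a *clash*, written $s|_p\triangleq t|_p$, if $s(p)\ne t(p)$.

Clashes at different positions count as different. A clash $h(u_1,u_2)\triangleq\varepsilon_h$ is a *left gate*, and a clash $\varepsilon_h\triangleq h(v_1,v_2)$ is a *right gate*. Let $D$ be the set of absorption symbols that have a double zero.

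The next definition describes the clashes that allow a variable to be $\varepsilon_e$ on the left while preventing this on the right.

**Definition 4 (Support).** A clash is a *left $e$-support* if it is

- (S1) of the form $\varepsilon_e\triangleq v$; or
- (S2) a left gate $u\triangleq\varepsilon_h$ such that $\varepsilon_e$ is an $h$-factor of $u$; or
- (S3) a right gate $\varepsilon_h\triangleq h(v_1,v_2)$ with $v_1,v_2$ not both $\varepsilon_e$.

*Right $e$-supports* are defined by exchanging $s$ and $t$.

**Theorem 2 (Two terms).** The problem $(s,t)$ is infinitary iff one of the following holds for $(s,t)$ or for $(t,s)$.

- **(A)** Some $\varepsilon_e$ occurs in the left side of a left gate, and another clash is a left $e$-support.
- **(B)** One clash is a left $g$-support and another is a right $h$-support, where $g,h\in D$, possibly equal.
- **(C)** There is a clash $u\triangleq\varepsilon_h$ such that some $\varepsilon_g$ is an $h$-factor of $u$, and
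  - (C1) $\varepsilon_g$ occurs at least twice in $u$; or
  - (C2) $g,h\in D$; or
  - (C3) $g\in D$ and another $h$-factor of $u$ is not a free constant.

### 4.1 Sufficiency

Let $r_0$ be $s$ with a distinct fresh variable at each clash. We modify $r_0$ at clashes and double zeros to obtain a certificate.

For a left $e$-support, define a term $w_x$ as follows. In case (S1) it is $x$. In case (S2) it is $u$ with one factor $\varepsilon_e$ replaced by $x$. In case (S3) it is $h(x,x')$ if $v_1\ne\varepsilon_e$, and $h(x',x)$ otherwise, with $x'$ fresh. In each case, $w_x$ matches the left side with $x\mapsto\varepsilon_e$. It also matches the right side, but never with $x\mapsto\varepsilon_e$.

**(A)** Put $w_x$ at the support. At the gate put its left side, with the occurrence of $\varepsilon_e$ replaced by $e(x,x)$ and the other argument of the gate replaced by a fresh variable. That variable absorbs the gate on the right. Take for $q$ the position of $e(x,x)$, which is not a position of $t$.

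**(B)** Put $w_x$ at the left support, and the mirror-image term $w_y$ at the right support. Let $q$ be a double zero of $g$.

If $g=h$, put $g(x,y)$ at $q$. It is absorbed by $x$ on the left and by $y$ on the right, and neither variable can be $\varepsilon_g$ on the other side.

If $g\ne h$, put $g(x,z)$ at $q$ and $h(y,z)$ at a double zero of $h$. Use $z\mapsto\varepsilon_h$ on the left and $z\mapsto\varepsilon_g$ on the right. The left value of $z$ is forced, because $y$ cannot be $\varepsilon_h$ there.

**(C)** Here $g\ne h$. Put $u$ at the clash, with the factor $\varepsilon_g$ replaced by $x$. The modifications below leave $x$ as the only variable $h$-factor. So $x$ is forced to be $\varepsilon_g$ on the left and $\varepsilon_h$ on the right.

- For (C1), replace a second occurrence of $\varepsilon_g$ by $g(x,x)$, and let $q$ be its position.
- For (C2), put $g(x,z)$ at a double zero $q$ of $g$, and $h(x,z)$ at a double zero of $h$. Then $z$ must be $\varepsilon_h$ on the left and $\varepsilon_g$ on the right.
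- For (C3), assume that (C1) fails. The other factor is either some $\varepsilon_e$ with $e\notin\{g,h\}$, or has arguments. Replace it by $e(y,y)$ in the first case, and replace its first argument by $y$ in the second. The left value of $y$ is then forced and differs from $\varepsilon_g$. Put $g(x,y)$ at a double zero $q$ of $g$, and use $y\mapsto\varepsilon_g$ on the right.

Each construction gives a certificate, so Theorem 1 applies.

### 4.2 Necessity

Let $(r,q)$ be a certificate with $r$ an lgg. Fix left and right matchers $\sigma,\rho$. By Lemma 3(2),

$(*)$ no left matcher and right matcher send a variable of $r$ to the same constant.

Every $p\in\mathrm{Pos}(r)\cap\mathrm{Pos}(t)$ is aligned or lies strictly below a right gate. Indeed, if $p$ is not aligned, then its longest aligned prefix is a clash at which $r$ agrees with $t$. Case (M3) must hold there for $s$. The symmetric statement also holds.

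A constraint is *proper* if its position is not a double zero. At double zeros, the left and right constraints coincide. A variable *serves* a constraint if it is the variable of the equation, or if it satisfies the disjunction under the fixed matcher. If $x$ serves a right constraint at $p$, then $x\rho=t|_p$.

**Lemma 4.** Suppose $x\sigma=\varepsilon_e$ and $x$ serves a proper right constraint at $p$. Then $p$ lies at or below a left $e$-support $\kappa$. If $\kappa$ is a left gate $u\triangleq\varepsilon_h$, then the constraint is the disjunction at $\kappa$, and $x$ occupies in $r$ the position of an $h$-factor $\varepsilon_e$ of $u$.

*Proof.* By $(*)$, $t|_p\ne\varepsilon_e$. If $p$ is strictly below a right gate, that gate has form (S3). Otherwise $p$ is aligned.

If the constraint is an equation, then $s|_p=\varepsilon_e$, which gives (S1). If it is a disjunction with symbol $h$, then $p$ is a left gate, because it is not a double zero. Follow the $h$-path in $r$ from $p$ to $x$. As $s$ is normal, no child of an $h$-node of $s$ is $\varepsilon_h$. By Lemma 1, $s$ carries $h$ along this path and has $x\sigma=\varepsilon_e$ at its end. This gives (S2). ∎

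**Case 1: all constraints are proper.** An aligned open position is a double zero, so $q$ is not aligned. By symmetry, suppose $s|_q=\varepsilon_e$ and $q$ lies strictly below a left gate.

Let $x$ serve the left disjunction at $q$. It also serves a right constraint, since otherwise we could change its right value to $\varepsilon_e$, contrary to $(*)$. Lemma 4 gives a left $e$-support. If this differs from the gate above $q$, then (A) holds. Otherwise $x$ occupies a factor $\varepsilon_e$ of that gate. This position is not $q$, since $r(q)=e$. So (C1) holds.

**Case 2: there is a constraint at a double zero.** The set
$$X=\{x\text{ in }r \mid x\sigma=\varepsilon_e\text{ for some }e\in D\}$$
is nonempty. Let $\rho'$ agree with $\sigma$ on $X$ and with $\rho$ elsewhere. It satisfies all constraints at double zeros, but by $(*)$ it is not a right matcher. So some $x\in X$, say with $x\sigma=\varepsilon_g$, serves a proper right constraint. Lemma 4 gives a left $g$-support $\kappa$.

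Symmetrically, some $y$ with $y\rho=\varepsilon_e$ and $e\in D$ serves a proper left constraint at or below a right $e$-support.

Assume that (B) fails. Then these supports coincide, and $\kappa$ is the only left or right support for any symbol in $D$. If $\kappa$ is not a gate, it is $\varepsilon_g\triangleq\varepsilon_e$, and (C2) holds.

By symmetry, it remains to treat a left gate $\kappa$, say $u\triangleq\varepsilon_h$. By Lemma 4, $x$ occupies a factor $\varepsilon_g$ of $u$, and $x\rho=\varepsilon_h$. Assume that (C2) and (C3) fail. Then $h\notin D$, and all other $h$-factors of $u$ are free constants.

The variable $y$ occurs in $r|_\kappa$, and $y\ne x$ because $e\ne h$. The only absorption constant in $u$ is occupied by $x$, so every position of $r|_\kappa$ is a position of $u$. All inner nodes of $u$ carry $h$. Hence $y\in B_h(r|_\kappa)$ and $y\notin X$.

Let $\rho''$ be $\rho'$ with the value of $y$ changed to $\varepsilon_h$. It satisfies the constraints at double zeros and the disjunction at $\kappa$. Since $x\rho''=x\sigma$, by $(*)$ it violates some other proper right constraint, at a position $p$. By Lemma 4 and the uniqueness of $\kappa$, no variable of $X$ serves that constraint. So $y$ serves it, and $t|_p=\varepsilon_e$.

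If $p$ were aligned, it would be a right $e$-support other than $\kappa$. Therefore $p$ lies strictly below a right gate. This gate contains $\varepsilon_e$ and differs from the right $e$-support $\kappa$. Thus (A) holds for $(t,s)$, which completes the proof of Theorem 2. ∎

### 4.3 Consequences

**Corollary 1.** A two-term problem is unitary iff it is not infinitary and has no gate. Its type can be computed in linear time.

*Proof.* Suppose there is a gate, say $h(u_1,u_2)\triangleq\varepsilon_h$. Putting $h(x,u_2)$ or $h(u_1,x)$ there in $r_0$ gives two generalizations. By Lemma 2, a generalization that is an instance of both would have the ground term $h(u_1,u_2)$ there, and so could not match $t$. Hence the problem is not unitary.

Suppose there is no gate and the problem is not infinitary. A disjunction of an lgg could then occur only at a double zero, which Theorem 1(2) excludes. So every lgg is a syntactic generalization, and hence is equivalent to the syntactic lgg [10, 11].

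One traversal finds $D$ and the clashes, whose subterms are disjoint. Condition (C) is checked clash by clash. For (A) and (B), it suffices to record up to two clashes of each relevant kind for each of the $k$ symbols. ∎

**Example 1.** Let $k=1$, with absorption constant $\varepsilon$. Then (S2) and (C) are impossible, and (S3) is a case of (S1). So, up to exchanging $s$ and $t$, a problem is infinitary exactly when it has a clash $\varepsilon\triangleq v$ together with either

- a left gate whose left side contains $\varepsilon$, or
- a clash $u\triangleq\varepsilon$ and a double zero.

The infinitary problem in [2, Example 6] is of the first kind.

**Example 2.** Let $G,a,b$ be free, and take
$$s=G(\varepsilon_f,f(a,\varepsilon_g)),\qquad t=G(f(a,b),\varepsilon_f).$$
The first clash is a left $g$-support of form (S3), so (A) holds. Indeed, $G(f(x,z),f(y,g(z,z)))$ gives a certificate.

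The procedure of [2] returns only the four terms $G(u,v)$ with $u\in\{f(x,b),f(a,x)\}$ and $v\in\{f(y,\varepsilon_g),f(a,y)\}$, as all its abstraction sets are singletons. It misses the variable $z$ with values $(\varepsilon_g,b)$, because this pair never enters its store. So Theorem 4 (Completeness) of the 2023 arXiv version of [2] fails as stated; we have not examined the proceedings version. The conclusion that absorption is infinitary stands, by Lemma 3.

## 5 Upper Bounds for More Terms

**Theorem 3.** Deciding whether a problem is infinitary is in $\Sigma_2^p$. For $k=1$ it is in NP, and for $k=1$ and fixed $m$ it is in P.

*Proof.* By Lemma 1, the values of a matcher can be chosen among the subterms of the target. So matching is in NP. For $k=1$ it is in P: assign the values prescribed by the equations, and send all other variables to $\varepsilon$.

Checking a certificate amounts to checking that $r$ is a generalization and that the terms $r\{x\mapsto\varepsilon_f\}$, for $x\in B_f(r|_q)$, are not. The first two claims therefore follow once we have certificates of polynomial size.

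Take a certificate with $r$ an lgg, and fix matchers. There are at most $n$ constraints; choose one variable satisfying each. A variable never chosen could be sent to the same constant by all matchers, contrary to Lemma 3(2). So $r$ has at most $n$ variables.

Every position of $r$ outside $U$ lies below a position $q'$ that is open for $g=r(q')$. Replace each such $r|_{q'}$ by $g[x_1,x_1,x_2,\dots,x_l]$, where $B_g(r|_{q'})=\{x_1,\dots,x_l\}$. This preserves all constraints and gives a certificate of size $O(n^2)$.

Now let $k=1$. For a generalization $r$ with $r(q)=f$ and $q$ open, the second condition of Definition 2 is equivalent to

$(\dagger)$ each $x\in B_f(r|_q)$ occurs in $r$ at a position $p$ of some $t_i$ with $t_i|_p\ne\varepsilon$.

Indeed, such an occurrence excludes the value $\varepsilon$ for $t_i$. Without one, changing $x$ to $\varepsilon$ preserves all constraints.

Given a certificate and matchers, choose a variable satisfying the disjunction at $q$ for each $t_i$ containing $q$. This gives distinct variables $x_1,\dots,x_l$ with $l\le m$, and positions $p_1,\dots,p_l$ as in $(\dagger)$. Replace $r|_q$ by $f[x_1,x_1,x_2,\dots,x_l]$. The parent of $q$ does not carry $f$, since the inputs are normal. So no disjunction at another position changes.

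Next, replace by distinct fresh variables the maximal subterms at positions incomparable with all of $q,p_1,\dots,p_l$. The result is still a generalization satisfying $(\dagger)$. By (M1), it is determined up to renaming by these positions and a choice of an input containing each. There are at most $(n+1)^{m+1}$ such candidates, and each is checked in polynomial time. ∎

## 6 Lower Bounds

The next reduction follows the pattern of reductions for membership of a clause in a minimal unsatisfiable or irredundant subformula; cf. [9]. Here there is an additional difficulty. A generalization may split one variable into several, or replace part of a clause by a variable, and the proof must cover all such generalizations.

**Theorem 4 (Three terms).** For every $k\ge2$ and every fixed $m\ge3$, deciding whether a problem is infinitary is $\Sigma_2^p$-complete. The same holds when $m$ is part of the input.

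*Proof.* Inputs can be repeated, so by Theorem 3 it suffices to prove hardness for $m=3$. The following problem is $\Sigma_2^p$-complete [12, 13]: given a 3-CNF $\psi$ over disjoint sets of variables $P,Q$, is there an assignment to $P$ with no extension satisfying $\psi$?

Add a new propositional variable $\omega$. Take distinct free constants $a_\ell$ for the literals, $b_\pi$ for the propositional variables, and one more constant $c$. Put $b_{\neg\pi}=b_\pi$. The terms $t_1,t_2,t_3$ have a common free head, with one argument for each of the following rows.

| Row | $t_1$ | $t_2$ | $t_3$ |
|---|---|---|---|
| each clause $\ell_1\vee\ell_2\vee\ell_3$ | $f[a_\omega,a_{\ell_1},a_{\ell_2},a_{\ell_3}]$ | $f[b_\omega,b_{\ell_1},b_{\ell_2},b_{\ell_3}]$ | $\varepsilon_f$ |
| each $\pi\in Q\cup\{\omega\}$ | $g(a_\pi,a_{\neg\pi})$ | $g(b_\pi,b_\pi)$ | $\varepsilon_g$ |
| goal | $f[a_{\neg\omega},\varepsilon_g,\varepsilon_g]$ | $f[b_\omega,\varepsilon_g,\varepsilon_g]$ | $\varepsilon_f$ |
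| each $\pi\in P$ | $\varepsilon_f$ | $f(c,b_\pi)$ | $f(c,c)$ |

For $\pi\in P$, the *slot of $\pi$* is the position of $b_\pi$ in the row of $\pi$. We have $U=\mathrm{Pos}(t_2)$. The only open positions are the two positions $q_1,q_2$ of $\varepsilon_g$ in the goal row.

**Suppose an assignment $\alpha$ to $P$ has no satisfying extension.** In the four kinds of rows, let $r$ have the terms
$$f[x_\omega,x_{\ell_1},x_{\ell_2},x_{\ell_3}],\qquad g(x_\pi,x_{\neg\pi}),\qquad f[x_{\neg\omega},z,g(z,z)],\qquad f(y_\pi,x_{\ell(\pi)}),$$
where $\ell(\pi)$ is the literal of $\pi$ that is false under $\alpha$. It has the following matchers.

- To $t_1$: $x_\ell\mapsto a_\ell$, $y_\pi\mapsto\varepsilon_f$, $z\mapsto\varepsilon_g$.
- To $t_2$: $x_\ell\mapsto b_\ell$, $y_\pi\mapsto c$, $z\mapsto\varepsilon_g$.
- To $t_3$: $x_\pi\mapsto\varepsilon_f$ and $x_{\neg\pi}\mapsto\varepsilon_g$ for $\pi\in Q\cup\{\omega\}$, $z\mapsto\varepsilon_f$, and all other variables to $c$.

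Suppose a matcher to $t_3$ sent $z$ to $\varepsilon_g$. The goal row would force $x_{\neg\omega}\mapsto\varepsilon_f$, and the row of $\omega$ would force $x_\omega\mapsto\varepsilon_g$. Every clause would then contain a literal $\ell$ with $x_\ell\mapsto\varepsilon_f$. By the rows for $Q$, these literals include no complementary pair over $Q$. By the slots, none is false under $\alpha$. They would thus give a satisfying extension of $\alpha$. Hence $(r,q_2)$ is a certificate.

**Suppose every assignment to $P$ has a satisfying extension.** Let $r$ be any generalization with $r(q)=g$ for some $q\in\{q_1,q_2\}$. Fix matchers $\sigma_1,\sigma_2,\sigma_3$, and let
$$Z=\{z\text{ in }r\mid z\sigma_2=\varepsilon_g\}.$$
This set meets $B_g(r|_q)$. We construct matchers to $t_1$ and $t_3$ that also send all of $Z$ to $\varepsilon_g$. This shows that $(r,q)$ is not a certificate.

By Lemma 1 for $t_2$, variables of $Z$ occur only at or below $q_1,q_2$. There the constraints for $t_1$ and $t_2$ coincide, and no other constraint for $t_1$ involves $Z$. So changing $\sigma_1$ to $\varepsilon_g$ on $Z$ gives a matcher to $t_1$.

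For $t_3$, choose an assignment $\alpha$ to $P$ as follows. If the slot of $\pi$ is occupied in $r$ by a variable $x$ with $x\sigma_1=a_\ell$ and $\ell\in\{\pi,\neg\pi\}$, make $\ell$ false. Otherwise choose the value of $\pi$ arbitrarily. Extend $\alpha$ to an assignment satisfying $\psi$, and make $\omega$ false.

Call a variable *pinned* if it occurs in $r$ at a position of $t_3$. Let $\tau$ agree with $\sigma_3$ on pinned variables. For any other variable $x$, put
$$x\tau=\begin{cases}\varepsilon_f&\text{if }x\sigma_2\text{ has head }f,\text{ or }(x\sigma_1,x\sigma_2)=(a_\ell,b_\ell)\text{ for a true literal }\ell,\\ \varepsilon_g&\text{otherwise.}\end{cases}$$
No variable of $Z$ is pinned, so $\tau$ sends $Z$ to $\varepsilon_g$. It satisfies all equations for $t_3$.

A disjunction for $t_3$ lies at the root of a row of one of the first three kinds. Let its symbol be $e\in\{f,g\}$. In this row of $t_1$, choose a position $p$ carrying some $a_\ell$, with $\ell$ true if $e=f$ and false if $e=g$. The terms $t_1,t_2$ carry $e$ on the path to $p$ and have different free constants at $p$. Hence $r$ carries $e$ along this path until it reaches a variable $x$, at a prefix $p'$ of $p$. This variable belongs to the disjunction, and we claim that $x\tau=\varepsilon_e$.

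If $x$ is not pinned, this follows from the definition of $\tau$. Suppose it is pinned at $p''$. Then $t_2|_{p''}=x\sigma_2=t_2|_{p'}$.

- If $p'\ne p$, this term has head $e$ and does not contain $c$. So $p''$ is the root of a row in which $t_3$ has $\varepsilon_e$, and $x\tau=\varepsilon_e$.
- If $p'=p$, this term is $b_\ell$. So $\ell$ is a literal over $P$, and $p''$ is the slot of its variable. Such literals occur in $t_1$ only in clause rows, so $\ell$ was chosen true. But $x\sigma_1=a_\ell$, so $\alpha$ makes it false. This case is impossible.

Thus $\tau$ is a matcher to $t_3$. There is no certificate, and by Theorem 1 the problem is not infinitary. ∎

**Theorem 5 (One symbol).** For $k=1$ and $m$ part of the input, deciding whether a problem is infinitary is NP-complete.

*Proof.* Membership follows from Theorem 3. Take a CNF with clauses $C_1,\dots,C_l$. After adding two unit clauses on new variables, we may assume that no literal belongs to every clause.

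Define $t_0,\dots,t_l$ with a common free head and first argument $\varepsilon$. They have one further argument for each propositional variable $\pi$. It is $\varepsilon$ in $t_0$, and for $j\ge1$ it is
$$f(H(d^j_\pi),H(d^j_{\neg\pi}))$$
in $t_j$. Here $H$ is free, and $d^j_\ell$ is $\varepsilon$ if $\ell\in C_j$ and a free constant $c$ otherwise. Let $p_\ell$ be the position of $d^j_\ell$. The only open position is $1$.

Given a satisfying assignment, put $f(H(x_\pi),y_\pi)$ in the argument for a true $\pi$, and $f(y_\pi,H(x_\pi))$ in that for a false $\pi$. At position $1$, put $f[x_{\pi_1},x_{\pi_2},\dots]$, listing all the $x_\pi$. This term matches $t_0$ by sending every variable to $\varepsilon$. It matches $t_j$ because $C_j$ has a true literal. Condition $(\dagger)$ holds, so we have a certificate.

Conversely, let $(r,1)$ be a certificate, and let $L=\{\ell\mid p_\ell\in\mathrm{Pos}(r)\}$. This set has no complementary pair, because $f(H(u),H(v))$ cannot match $\varepsilon$ in $t_0$.

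For $j\ge1$, a matcher to $t_j$ sends some $x\in B_f(r|_1)$ to $\varepsilon$. By $(\dagger)$, $x$ occurs at a position $p\ne1$ in $U=\mathrm{Pos}(t_j)$. Then $t_j|_p=\varepsilon$, so $p=p_\ell$ for some $\ell\in C_j\cap L$. Hence making the literals of $L$ true satisfies the formula. ∎

## 7 Conclusion

Over a fixed pure absorption theory, the type of a ground two-term problem can be read from its clashes and double zeros in linear time. With at least two absorption symbols, a third term makes recognizing infinitary problems $\Sigma_2^p$-complete. With one symbol, the question is polynomial for any fixed number of terms and NP-complete in general.

We leave open whether the one-symbol problem is fixed-parameter tractable in the number of terms, and how the classification changes when absorption symbols are also associative or commutative.
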